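# Exact Graph Learning via Integer Programs of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact graph learning asks for a graph on $d$ nodes whose separations agree best with $N$ tests of conditional independence. Kook and Mogensen proved that a mixed-integer program solves this problem for five classes of graphs. Their program has size $\Omega(dN)$ and at least $N$ integer variables. Their later cutting-plane program has few integer variables, but exponentially many constraints per dependent test. We obtain the same guarantee, for the same classes, from a program of size $O(N)$ whose only integer variables are the $O(d^2)$ binary edge variables. This holds for Markov equivalence and for $k$-weak equivalence with every $k\ge1$. Both bounds are optimal. Every exact formulation has size at least $N$, and every exact mixed-binary formulation with $2^{o(d^2)}$ constraints has $\Omega(d^2)$ binary variables. The lower bounds use no complexity assumption.

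**Keywords:** causal discovery, extended formulations, graph learning, integer programming

## 1 Introduction

A graph describes conditional independencies of a random vector through its separations. *Graph learning*, which is called causal discovery when edges are read causally, goes in the opposite direction and infers a graph from tests of conditional independence. Tests make errors, so their outcomes need not match any graph. An *exact* method therefore returns a graph with the least possible disagreement.

Kook and Mogensen (2026a, Theorem 4) proved that a mixed-integer program finds such a graph among directed graphs (DGs), directed acyclic graphs (DAGs), directed mixed graphs (DMGs), acyclic directed mixed graphs (ADMGs), or chain graphs (CGs). In this paper, we determine how small a program with this guarantee can be.

### 1.1 Globally optimal solutions and their cost

Let $\mathbb G_d$ be one of these five classes on the node set $[d]=\{1,\dots,d\}$, $d\ge3$. Let $\mathbb C$ be a collection of conditioning sets. There is one test for each triple $(i,j,C)$ with $i<j$, $C\in\mathbb C$ and $i,j\notin C$, and $N$ denotes the number of triples. Put $z_{ij}^C(G)=1$ if $i$ and $j$ are connected given $C$ in $G$, and $z_{ij}^C(G)=0$ otherwise. The learning problem is

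$$
\min_{G\in\mathbb G_d}\operatorname{loss}(G),\qquad 
\operatorname{loss}(G)=\sum_{i,j,C}w_{ijC}\,\bigl|1-z_{ij}^C(G)-f_{ijC}\bigr|, \tag{GL}
$$

where $w_{ijC}$ is a weight and $f_{ijC}$ is a transformed $p$-value, such as the indicator that the test does not reject.

The programs of Kook and Mogensen derive connection anew for each conditioning set. The next example shows why this is redundant.

**Example 1 (Shared walks).** Let $d=8$. The conditioning sets $\{1\},\dots,\{4\}$ all omit nodes $5,\dots,8$. The ways of passing through these four nodes can be summarized once and used for all four sets. Adding nodes 3 and 4 gives a summary that serves both $\{1\}$ and $\{2\}$, and only the last step is specific to one set. We will organize such summaries so that the average cost per test is constant.

### 1.2 Related work

Eberhardt et al. (2025) give an integer program with a variable for every path. Kook and Mogensen (2026a) replace paths by minimal lengths and describe their encoding as linear in the number of tests. This counts the length and separation variables. Each length is a minimum of at least $d$ auxiliary terms, so the whole program has size $\Omega(dN)$. Kook and Mogensen (2026b, Section 2) report between $3d$ and $7d$ variables per test in its implementation.

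The closest work is the cut encoding of Kook and Mogensen (2026b). It expresses connection as reachability in a state graph, in the manner of Shachter (1998), and only its edge variables are integer. It uses order $d^2$ closure inequalities for each pair $(i,C)$ with a separated test, which is order $dN$ in the worst case. Each dependent test adds an exponential family of cuts, generated on demand. Our state graph is a variant of theirs.

Sharing intermediate graphs between tests goes back to the marginalization and conditioning operations of Hyttinen et al. (2014). To bound the cost of sharing, we adapt divide-and-conquer methods for graph updates that are known in advance (Eppstein, 1994; Sankowski and Mucha, 2010).

Our lower bounds use nonnegative rank (Yannakakis, 1991). The parity problem in Section 5, and the comparison of three with seven violations through the Fano plane, are adapted from Göös et al. (2018), who build on Rothvoß (2017). The use of mutual information follows Bar-Yossef et al. (2004) and Braverman and Moitra (2013). On a complete graph, the bound of Göös et al. is exponential in the number of nodes, whereas we need a bound exponential in the number of edges. Fully exponential bounds for other combinatorial problems have appeared recently (Kothari and Lin, 2026; arXiv:2612.35578). Our proof does not use them.

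### 1.3 Our contributions

We give an *elimination encoding* that solves (GL) for all five classes (Theorem 2), and we prove matching lower bounds (Theorem 3). Table 1 compares the results. *Size* is the total number of variables, inequalities and nonzero coefficients.

| Encoding | Size | Integer variables |
|---|---|---|
| Minimal length (Kook and Mogensen, 2026a) | $\Omega(dN)$ | at least $N$ |
| Cuts (Kook and Mogensen, 2026b) | order $dN$, plus exponentially many cuts | $O(d^2)$, binary |
| Elimination (Theorem 2) | $O(N)$ | $O(d^2)$, binary |
| Lower bounds (Theorem 3) | at least $N$ | $\Omega(d^2)$ if binary, at any size $2^{o(d^2)}$ |

*Table 1: Worst-case bounds when all conditioning sets of size at most $k$ are used, $1\le k\le d-2$. The implied constants do not depend on $k$.*

Thus the optimal size is $\Theta(d^22^d)$ for Markov equivalence and $\Theta(d^{k+2})$ for fixed $k\ge1$. For integer variables of unrestricted range, we prove the lower bound $\Omega(d^2/\log d)$.

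Section 2 defines exact formulations. Section 3 develops the encoding, Section 4 states the main theorem, and Section 5 gives the lower bounds. All proofs are in Appendix A.

## 2 Integer-programming formulations of graph learning

Write $\mathbf z(G)\in\{0,1\}^N$ for the vector of all $z_{ij}^C(G)$. For binary $z$ we have $|1-z-f|=|1-f|(1-z)+|f|z$, so the loss is affine in $\mathbf z(G)$. Conversely, nonnegative weights and values $f_{ijC}\in\{0,1\}$ produce every affine function of $\mathbf z(G)$, up to an additive constant.

**Definition 1 (Exact formulation).** An *exact formulation* for $(\mathbb G_d,\mathbb C)$ consists of a set

$$
\mathcal F=\{\mathbf y:\ \mathbf A\mathbf y\le\mathbf b,\ \ y_t\in\mathbb Z\text{ for }t\in J\},
$$

with $\mathbf A,\mathbf b$ rational, and a point $\mathbf y_G\in\mathcal F$ for each $G\in\mathbb G_d$. For every instance of (GL), there must be an affine function $\ell$ such that $\ell(\mathbf y_G)=\operatorname{loss}(G)$ for all $G$ and $\min_{\mathcal F}\ell=\min_G\operatorname{loss}(G)$.

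The data enter only through the objective. The definition does not require edge or separation variables, and equivalent graphs may share a point. It covers the minimal-length encoding once the loss is written affinely. It covers the cut encoding once both kinds of inequalities are included for every test.

We call $\mathbb C$ *hereditary* if it contains all singletons and is closed under taking subsets. The main example is $\mathbb C_k=\{C:|C|\le k\}$ with $k\ge1$. This collection defines $k$-weak equivalence, and $k=d-2$ gives Markov equivalence. For hereditary $\mathbb C$, the map $C\mapsto C\setminus\{i,j\}$ stays in $\mathbb C$ and is at most four-to-one. Hence

$$
N\ge\frac14\binom d2|\mathbb C|. \tag{1}
$$

It therefore suffices to spend $O(d^2)$ per conditioning set.

## 3 Elimination encodings and constraints

### 3.1 Preliminaries

Edges join distinct nodes and are directed ($\to$), bidirected ($\leftrightarrow$) or undirected ($-$). A DG has directed edges, and a DMG may also have bidirected edges. DAGs and ADMGs are their subclasses without directed cycles. A walk is *descending* if each edge is undirected or is directed forward. A CG has directed and undirected edges, and has no edge $i\to j$ together with a descending walk from $j$ to $i$. Each class contains all DAGs.

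A *section* of a walk is a maximal subwalk of undirected edges, possibly a single node. It is a *collider section* if it has an adjacent edge on each side and both have an arrowhead at the section.

**Definition 2 (Connecting walk).** A walk between distinct nodes $i,j\notin C$ is *connecting given $C$* if every collider section meets $C$ and every other section avoids $C$.

In a DMG, such a walk exists if and only if $i$ and $j$ are not $m$-separated given $C$ (Kook and Mogensen, 2026a, Corollary 1). This includes $d$-separation. In a CG, it exists if and only if they are not separated by the Lauritzen–Wermuth–Frydenberg moralization criterion (Studený, 1998). Definition 2 thus specifies $z_{ij}^C$ in all five classes; see also Lauritzen and Sadeghi (2018).

### 3.2 Variables

We use binary *edge variables* $x_{ij}^\to$, $x_{\{i,j\}}^\leftrightarrow$ and $x_{\{i,j\}}^-$, omitting the types that the class does not allow. Together they form a vector $\mathbf x$ of length at most $3\binom d2$, which defines a graph $G_{\mathbf x}$. All other variables will be gates of a Boolean circuit with input $\mathbf x$. The gates are NOT and two-input AND and OR.

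A *state* is a pair $(v,\sigma)$. The node $v$ is the current position of a walk. The label $\sigma$ describes the current section up to and including this position:

- $\mathsf t$: it was not entered by an arrowhead, and it avoids $C$;
- $\mathsf h$: it was entered by an arrowhead, and it avoids $C$;
- $\mathsf c$: it was entered by an arrowhead, and $v\in C$;
- $\mathsf s$: it was entered by an arrowhead and meets $C$, but $v\notin C$.

The *state graph* has an arc from $(u,\sigma)$ to $(v,\sigma')$ whenever an edge of $G_{\mathbf x}$ permits it according to Table 2.

| Edge | Permitted pairs $(\sigma,\sigma')$ |
|---|---|
| $u-v$ | $(\mathsf t,\mathsf t)$, $(\mathsf h,\mathsf h)$, $(\mathsf h,\mathsf c)$, and $\{\mathsf c,\mathsf s\}\times\{\mathsf c,\mathsf s\}$ |
| $u\to v$ | $\{\mathsf t,\mathsf h\}\times\{\mathsf h,\mathsf c\}$ |
| $u\leftarrow v$ | $\{\mathsf t,\mathsf c,\mathsf s\}\times\{\mathsf t\}$ |
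| $u\leftrightarrow v$ | $\{\mathsf t,\mathsf c,\mathsf s\}\times\{\mathsf h,\mathsf c\}$ |

*Table 2: Arcs of the state graph.*

The arcs do not depend on $C$. The conditioning set only determines the available states,

$$
S_C=\{(v,\mathsf c):v\in C\}\cup\{(v,\sigma):v\notin C,\ \sigma\ne\mathsf c\}.
$$

For a set $S$ of states, define a Boolean $4d\times4d$ matrix $R_S$. Its $(p,q)$ entry is 1 if some directed walk from $p$ to $q$ has at least one arc and has all inner states in $S$. In particular, each entry of $R_\emptyset$ is a disjunction of at most four edge variables.

**Lemma 1.** For distinct $i,j\notin C$,

$$
z_{ij}^C(G_{\mathbf x})=R_{S_C}\bigl((i,\mathsf t),(j,\mathsf t)\bigr)\vee R_{S_C}\bigl((i,\mathsf t),(j,\mathsf h)\bigr).
$$

The matrices $R_S$ are the summaries of Example 1. We call the step from $R_S$ to $R_{S\cup T}$ the *elimination* of $T$.

**Lemma 2.** In a directed graph on at most $4d$ states, $t$ states can be eliminated with $O(d^2t)$ AND and OR gates. They can also be eliminated with $O(d^2t^{5/6})$ gates of all three types.

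**Theorem 1 (All separations).** There are circuits of the following sizes that compute $\mathbf z(G_{\mathbf x})$ from $\mathbf x$:

1. $O(N)$ gates, if $\mathbb C$ is hereditary;
2. $O(N)$ AND and OR gates, if $\mathbb C=\mathbb C_k$ with $k\ge2$;
3. $O(d^{17/6}|\mathbb C|)$ gates, for an arbitrary nonempty $\mathbb C$.

Parts 1 and 3 use fast matrix multiplication. Part 2 does not.

### 3.3 Constraints

Each gate is represented by a *continuous* variable $g\in[0,1]$. For a gate with inputs $u,v$, or with the single input $u$, we impose the standard constraints

$$
g\le u,\qquad g\le v,\qquad g\ge u+v-1, \tag{AND}
$$

$$
g\ge u,\qquad g\ge v,\qquad g\le u+v, \tag{OR}
$$

$$
g=1-u. \tag{NOT}
$$

Gates with a constant or repeated input are first simplified away.

For DAGs, ADMGs and CGs, we add gates that compute the indicator $a_{ji}$ of a descending walk from $j$ to $i$, and we require

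$$
x_{ij}^\to+a_{ji}\le1\qquad(i\ne j). \tag{AC}
$$

These gates are obtained by applying Lemma 2 to the directed graph on $[d]$ with adjacency entries $x_{uv}^\to\vee x_{\{u,v\}}^-$. This takes $O(d^{17/6})$ gates, or $O(d^3)$ without fast multiplication.

## 4 Optimization and learning output

Let $z_{ij}^C$ now denote the output variables of the circuit. The program is

$$
\begin{aligned}
\min\quad&\sum_{i,j,C}w_{ijC}\Bigl(|1-f_{ijC}|\,(1-z_{ij}^C)+|f_{ijC}|\,z_{ij}^C\Bigr)\\
\text{s.t.}\quad&\text{the constraints of Section 3.3},\qquad \mathbf x\text{ binary}.
\end{aligned}\tag{IP}
$$

**Theorem 2.** Let $\mathbb G_d$ be the class of DAGs, DGs, ADMGs, DMGs or CGs, and let $\mathbb C$ be nonempty.

1. The feasible points of (IP) correspond bijectively to the graphs in $\mathbb G_d$, and the objective equals the loss. Hence (IP) is an exact formulation, and its optimal solutions give precisely the global minimizers of (GL).
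2. The only integer variables are at most $3\binom d2$ binary edge variables. All constraint coefficients belong to $\{-1,0,1\}$.
3. The size is $O(N)$ if $\mathbb C$ is hereditary, and $O(d^{17/6}|\mathbb C|)$ in general. The implied constants are absolute.

The output is a member of an optimal Markov or weak equivalence class. It can be converted to a representation of that class as in Kook and Mogensen (2026a, Section 4.1).

## 5 Lower bounds

We show that conditioning sets of size at most one already express a hard parity problem on order $d^2$ bits.

### 5.1 Products of separation variables

The following properties hold in all five classes. The second turns certain products of separation variables into single separation variables.

**Lemma 3.**

1. For distinct $i,j,k$, we have $z_{ij}^{\{k\}}\le z_{ij}^\emptyset+z_{ik}^\emptyset$.
2. Let $v_0,\dots,v_s$ be distinct, with $z_{v_av_b}^\emptyset=0$ whenever $|a-b|\ge2$. Then

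$$
z_{v_0v_s}^{\{v_1,\dots,v_{s-1}\}}=\prod_{a=1}^s z_{v_{a-1}v_a}^\emptyset.
$$

### 5.2 A parity problem

Let $m\ge7$. The set $\mathcal E$ of *items* consists of the *pairs* $\{u,v\}\subseteq[m]$, $u\ne v$, and the *tokens* $(v,s)\in[m]^2$. A pair is incident to its two elements, and the token $(v,s)$ is incident to $v$. For $Z\subseteq\mathcal E$, define $\partial(Z)\in\mathbb Z^m$ by

$$
\partial_v(Z)=\#\{\text{pairs in $Z$ incident to }v\}-2\,\#\{\text{tokens in $Z$ incident to }v\}.
$$

Call $\chi\in\mathbb Z^m$ *admissible* if its coordinates have odd sum and absolute values at most $2m+1$. The coordinates of $\partial(Z)$ have even sum, so

$$
F_\chi(Z):=\|\partial(Z)-\chi\|_2^2-1\ge0. \tag{2}
$$

**Lemma 4.** Let $d\ge3m+1$. There are DAGs $D_X$, $X\subseteq\mathcal E$, with the following property. For each $Y\subseteq\mathcal E$ and each admissible $\chi$, there is an affine function $\lambda$ of the variables $z_{ij}^C$ with $|C|\le1$ such that

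$$
\lambda(\mathbf z(D_X))=F_\chi(X\cap Y)\quad\text{for all }X,
\qquad 0\le\lambda(\mathbf z(G))\le O(m^5)\quad\text{for all }G\in\mathbb G_d.
$$

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 5.** For some admissible $\chi$, the matrix

$$
M_\chi(X,Y)=F_\chi(X\cap Y)+\tfrac13,\qquad X,Y\subseteq\mathcal E,
$$

has nonnegative rank $2^{\Omega(m^2)}$.

### 5.3 Optimality of the encoding

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $d\ge22$, let $\mathbb G_d$ be any of the five classes, and let $\mathbb C\supseteq\mathbb C_1$. Consider an exact formulation with $r$ inequalities and $\nu$ integer variables.

1. The matrix $\mathbf A$ has rank at least $N$. Hence it has at least $N$ rows, columns and nonzero entries.
2. If the integer variables are binary, then $\nu+\log_2r\ge cd^2$.
3. For arbitrary integer variables, $\nu\log_2d+\log_2r\ge cd^2$.
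4. If the integer variables are binary and $\mathbb C\supseteq\mathbb C_2$, then $2^\nu(r+1)\ge(3/2)^{\lfloor(d-1)/4\rfloor^2}$.

We always have $N\le d^22^d$. Part 2 therefore applies to every formulation of size polynomial in $N$, including those for Markov equivalence, and shows that it needs $\Omega(d^2)$ binary variables.

## 6 Discussion

### 6.1 Theoretical aspects

For every hereditary collection, one program attains both the optimal size and the optimal number of binary variables, up to constant factors. A factor $\log d$ remains between our bounds when integer variables of arbitrary range are allowed.

The assumption on singletons in Theorem 3 cannot simply be dropped. If $\mathbb C=\{\emptyset\}$, bidirected graphs realize every vector in $\{0,1\}^N$. The unit cube is then an exact formulation for ADMGs with no integer variables.

The lower bounds concern constraints that are fixed before the weights and test outcomes are known. Some such restriction is necessary, since otherwise one could solve (GL) before writing the program.

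### 6.2 Practical aspects

We have not optimized the constants or run experiments, and we make no claim about solver times or the strength of the linear relaxation. The edge and separation variables are explicit in (IP). Thus the dependence cuts and subset consistency cuts of Kook and Mogensen (2026b) can be added to it, although exactness no longer requires them.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Take a connecting walk and label its positions as in Section 3.2. Every position has a label, because a section not entered by an arrowhead avoids $C$. All resulting states lie in $S_C$, and undirected steps obey the first row of Table 2.

A section left by an edge with a tail at it is a noncollider section, so it ends in $\mathsf t$ or $\mathsf h$. A section left by an edge with an arrowhead at it either ends in $\mathsf t$, or is a collider section and ends in $\mathsf c$ or $\mathsf s$. A new section starts in $\mathsf t$ if entered by a tail, and in $\mathsf h$ or $\mathsf c$ otherwise. These are the remaining rows of the table. The first label is $\mathsf t$, and the last is $\mathsf t$ or $\mathsf h$.

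Conversely, take a state walk in $S_C$ with the stated endpoints, and choose a permitting edge for each arc. By induction along the walk, each label has the meaning given in Section 3.2. Consider the last label of a section.

- If it is $\mathsf t$, the section avoids $C$ and is not a collider section.
- If it is $\mathsf h$, the section avoids $C$. It is either last or left by a tail, so it is not a collider section.
- If it is $\mathsf c$ or $\mathsf s$, the section meets $C$ and was entered by an arrowhead. It is not last, and the next edge has an arrowhead at it. Hence it is a collider section.

The walk is therefore connecting. ∎

### A.2 Proof of Lemma 2

Cutting a walk at its inner visits to $T$ gives

$$
R_{S\cup T}=R_S\vee R_S[\cdot,T]\;R_S[T,T]^*\;R_S[T,\cdot], \tag{3}
$$

where products are Boolean and $*$ is the reflexive transitive closure. If $T$ is a single state, the middle factor is 1, and (3) takes two gates per entry. Repeating this $t$ times proves the first bound.

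A Boolean product of $t\times t$ matrices can be computed with $O(t^{\log_27}\log^2(t+1))$ gates. One runs Strassen's algorithm modulo $t+1$ and tests which entries are nonzero (Strassen, 1969; Fischer and Meyer, 1971). The closure in (3) takes $\lceil\log_2t\rceil$ squarings after the diagonal is set to 1. Splitting the outer factors into $t\times t$ blocks, the rest takes $O((d/t)^2)$ products. Since $t\le4d$ and $\log_27-2<5/6$, the total is

$$
O\bigl(d^2t^{\log_27-2}\log^3(t+1)\bigr)=O(d^2t^{5/6}).\qquad∎
$$

### A.3 Proof of Theorem 1

Consider a rooted tree whose leaves are labelled by members of $\mathbb C$, with every member occurring at least once. For a tree vertex $\tau$, let $S_\tau$ be the intersection of $S_C$ over the leaves below it. Let $U_\tau$ be the set of *undecided* nodes, which belong to some but not all of these sets $C$.

The set $S_\tau$ contains no state of an undecided node, and it contains all available states of every other node. Thus, for a child $\tau'$ of $\tau$,

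$$
S_\tau\subseteq S_{\tau'},\qquad |S_{\tau'}\setminus S_\tau|\le3\,|U_\tau\setminus U_{\tau'}|. \tag{4}
$$

We compute $R_\emptyset$ with $O(d^2)$ gates. Using Lemma 2, we then compute the matrix at the root, and each child's matrix from its parent's. Lemma 1 gives the outputs at the leaves with $N$ further gates. It remains to choose the tree.

*Part 1.* Join each nonempty $C\in\mathbb C$ to $C\setminus\{\max C\}$. A depth-first tour of the resulting tree is a sequence of $2|\mathbb C|-1$ sets in which neighbours differ by one node. Repeat the last set until the length is a power of two, $2^h\le4|\mathbb C|$. Use this sequence as the leaves of a complete binary tree.

At height $s$ there are $2^{h-s}$ vertices, and each has fewer than $2^s$ undecided nodes. By (4), the number of gates is

$$
O(d^{17/6})+\sum_{s=1}^h2^{h-s}\,O(d^22^{5s/6})=O(d^{17/6}+d^2|\mathbb C|).
$$

This is $O(N)$ by (1) and $|\mathbb C|\ge d$.

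*Part 2.* At level $s$, partition $[d]$ into $n_s=\lceil d/2^s\rceil$ consecutive blocks of size $2^s$, the last possibly shorter. We use the following decision tree for $C\in\mathbb C_k$. First ask whether $C$ is empty. Then run stages $s=\lceil\log_2d\rceil-1,\dots,0$. At stage $s$, take in turn each level-$(s+1)$ block that meets $C$ and consists of two level-$s$ blocks, and ask which of the two meet $C$.

The answers so far always amount to a list of disjoint blocks that each meet $C$ and together cover it. The undecided nodes are those in listed blocks of size at least two. An answer at stage $s$ therefore decides at most $2^{s+1}$ nodes.

Each question has at least two possible answers, and at most $\sum_{j\le k}\binom{n_s}j$ lists can occur after stage $s$. The stage thus has at most twice that many tree edges. We have $n_s\le2d/2^s$, and $\binom{n_s}j\le(n_s/d)^2\binom dj$ for $j\ge2$. Hence

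$$
2^s\sum_{j\le k}\binom{n_s}j\le3d+2^{2-s}|\mathbb C_k|.
$$

In total, $O(d\log d+|\mathbb C_k|)=O(|\mathbb C_k|)$ states are eliminated, since $k\ge2$. The first bound of Lemma 2 and (1) finish the proof.

*Part 3.* Eliminate $S_C$ from $R_\emptyset$ separately for each $C$. ∎

### A.4 Proof of Theorem 2

If the inputs of a gate are binary, its constraints and bounds have exactly one solution, the Boolean value of the gate. By induction through the circuit, every binary $\mathbf x$ has a unique extension satisfying all gate constraints. By Theorem 1, its outputs are $\mathbf z(G_{\mathbf x})$. The objective therefore equals $\operatorname{loss}(G_{\mathbf x})$.

Without undirected edges, (AC) holds exactly when there is no directed cycle. With directed and undirected edges, it is the defining condition of a CG. In particular, it excludes two edges between the same nodes of a CG. This proves part 1.

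Part 2 holds by construction. Each gate contributes a constant to the size. Acyclicity contributes $O(d^{17/6})$, and $N=\Omega(d^3)$ for hereditary collections. Part 3 now follows from Theorem 1. ∎

### A.5 Proof of Lemma 3

Cut a walk that is connecting given $C$ at every visit to $C$. A collider section of a piece would be a collider section of the original walk that avoids $C$. Hence no piece has a collider section, and the endpoints of a piece, if distinct, are connected given $\emptyset$.

For $C=\{k\}$, the first piece proves part 1. In part 2, the endpoints of the pieces lead from $v_0$ to $v_s$, and their indices change by at most one at each step. This proves that the left side is at most the product.

Suppose now that the product is 1. Choose a shortest walk $\omega_a$ without collider sections from $v_{a-1}$ to $v_a$. Its subwalks also have no collider sections, so it visits its endpoints only once. It visits no other $v_b$, since such a node would be connected to both endpoints given $\emptyset$.

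For $0<a<s$, the concatenation $\omega_a\omega_{a+1}$ has a collider section, because $z_{v_{a-1}v_{a+1}}^\emptyset=0$. This can only be the section containing $v_a$, which is then also a collider section of $\omega_1\cdots\omega_s$. Every other section of the full concatenation avoids $\{v_1,\dots,v_{s-1}\}$ and is a noncollider section of one $\omega_a$. The concatenation is therefore connecting. ∎

### A.6 Proof of Lemma 4

Use the nodes of $[m]$, further nodes $p_1,\dots,p_{2m}$, and a node $o$. Assign to each item $e$ a node $g(e)$. For a pair $e=\{u,v\}$, let $g(e)=p_s$, where $s\in[m]$ and $s\equiv u+v\pmod m$. For a token $e=(v,s)$, let $g(e)=p_{m+s}$. Distinct items incident to the same $v$ receive distinct nodes.

The DAG $D_X$ has exactly the following edges:

- $o\to v$ for every $v\in[m]$;
- $g(e)\to v$ for every token $e=(v,s)\in X$;
- for every pair $e=\{u,v\}$ with $u<v$, the edge $g(e)\to u$ if $e\in X$, and $g(e)\to v$ otherwise.

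For $e$ incident to $v$, put $\eta_{ve}=1-z_{g(e)v}^\emptyset$ if $e$ is a pair with larger element $v$. Otherwise put $\eta_{ve}=z_{g(e)v}^\emptyset$. Define the penalty

$$
\Pi=\sum_{s<t}z_{p_sp_t}^\emptyset+
\sum_{e=\{u,v\},\,u<v}\Bigl[\bigl(z_{g(e)u}^\emptyset+z_{g(e)v}^\emptyset-z_{g(e)u}^{\{v\}}\bigr)+\bigl(1-z_{g(e)u}^{\{v\}}\bigr)\Bigr].
$$

By Lemma 3(1), both expressions in parentheses are nonnegative. Thus $\Pi$ is a nonnegative integer at every graph, and $\Pi=O(m^2)$.

Suppose that $\Pi=0$ at $G$. Then $z_{g(e)u}^\emptyset+z_{g(e)v}^\emptyset=1$ for every pair, so $\eta_{ue}=\eta_{ve}$. Hence there is a set $X(G)\subseteq\mathcal E$ such that each $\eta_{ve}$ indicates whether $e\in X(G)$. Moreover, Lemma 3(2) gives

$$
z_{p_sv}^\emptyset\,z_{p_tv}^\emptyset=z_{p_sp_t}^{\{v\}}\qquad(s\ne t). \tag{5}
$$

Expand

$$
\sum_{v\in[m]}\Bigl(\sum_{e\in Y\text{ incident to }v}\partial_v(\{e\})\,\eta_{ve}-\chi_v\Bigr)^2-1
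$$

in the $z$-variables. Replace the square of each variable by the variable itself, and replace the other products using (5). The result is an affine function $\lambda_0$. Whenever $\Pi=0$, it equals $F_\chi(X(G)\cap Y)$, which is nonnegative by (2).

The absolute coefficients of each expression being squared, including its constant, sum to at most $6m$. Therefore $|\lambda_0|\le B:=36m^3+1$ at every graph. The function $\lambda=\lambda_0+B\Pi$ is thus nonnegative and $O(m^5)$ at every graph.

In $D_X$, the node $p_s$ is connected given $\emptyset$ only to its children. For a pair $e=\{u,v\}$ with $u<v$, one of the walks $g(e)\to u$ and $g(e)\to v\leftarrow o\to u$ is present, so $z_{g(e)u}^{\{v\}}=1$. It follows that $\Pi=0$ at $D_X$ and $X(D_X)=X$. ∎

### A.7 Proof of Lemma 5

Suppose that, for every admissible $\chi$, we have a factorization

$$
M_\chi(X,Y)=\sum_{t=1}^{\kappa}\alpha_t^\chi(X)\,\beta_t^\chi(Y)
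$$

with nonnegative factors. We prove that $\ln\kappa=\Omega(m^2)$. Mutual information is measured with natural logarithms.

*Step 1: Information in a factorization.* Fix a colouring $W:\mathcal E\to\{1,2,3\}$ and a three-element set $H\subseteq[m]$. Let $\xi_e$, $e\in\mathcal E$, be independent fair bits. Put $Z=W^{-1}(3)$ and

$$
X=Z\cup\{e:W(e)=1,\ \xi_e=1\},\qquad Y=Z\cup\{e:W(e)=2,\ \xi_e=1\}.
$$

Then $X$ and $Y$ are independent, and $X\cap Y=Z$. The vector $\chi=\partial(Z)-\mathbf 1_H$ is admissible, and $M_\chi(X,Y)=7/3$. We can therefore define a random index $T$ by

$$
\Pr(T=t\mid\xi)=\tfrac37\,\alpha_t^\chi(X)\beta_t^\chi(Y).
$$

Write $I_{W,H}(S)=I(T;\xi_S)$ for $S\subseteq\mathcal E$. Order the items and let $\iota_e=I(T;\xi_e\mid\xi_{<e})$. The bits are independent and conditioning reduces entropy, so the chain rule gives

$$
I_{W,H}(S)\le\sum_{e\in S}\iota_e,\qquad \sum_{e\in\mathcal E}\iota_e=I(T;\xi)\le\ln\kappa. \tag{6}
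$$

*Step 2: A random Fano plane.* The Fano plane has seven points and seven three-point lines. Two lines meet in one point, and each point misses four lines. Embed its points in $[m]$ by a uniformly random injection with image $K$, and identify lines with their images. For each $v\in K$, choose uniformly four distinct tokens incident to $v$, one for each line missing $v$. Call these choices the *frame*.

For a line $L$, let $\Gamma_L$ consist of the six pairs in $K\setminus L$ and the four tokens chosen for $L$. Then $|\Gamma_L|=10$, and $\Gamma=\bigcup_L\Gamma_L$ has $21+28=49$ items. Each point of $K\setminus L$ is incident to three pairs and one token of $\Gamma_L$. For $L\ne L'$, the only item in $\Gamma_L\cap\Gamma_{L'}$ is the pair $K\setminus(L\cup L')$. Consequently,

$$
\partial(\Gamma_L)=\mathbf 1_{K\setminus L},\qquad
\partial(\Gamma_L\cup\Gamma_{L'})=\mathbf 1_{K\setminus(L\cap L')}. \tag{7}
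$$

Now choose $W$ uniformly and independently of the frame. Fix a line, and condition on $W$ and on the image $L$ of that line. Any given pair lies in $\Gamma_L$ with probability at most $6/\binom{m-3}2$. For a token, the bound is $4/(m(m-3))$. By (6),

$$
\mathbb E\,I_{W,L}(\Gamma_L)\le\frac{12\ln\kappa}{(m-3)(m-4)}. \tag{8}
$$

*Step 3: The factors must depend on the items of the frame.* Fix $W$ and the frame, and set $\chi=\partial(Z\cup\Gamma)-\mathbf 1_K$. This vector is admissible. For $U\subseteq\Gamma$, put

$$
a_t(U)=\mathbb E_\xi\,\alpha_t^\chi\bigl((X\cup\Gamma)\setminus U\bigr),\qquad
b_t(U)=\mathbb E_\xi\,\beta_t^\chi\bigl((Y\cup\Gamma)\setminus U\bigr).
$$

Independence of $X$ and $Y$ gives

$$
\sum_ta_t(U)b_t(U')=\|\mathbf 1_K-\partial(U\cup U')\|_2^2-\tfrac23.
$$

Suppress $t$, and write $a_0,b_0$ for the values at $\emptyset$ and $a_L,b_L$ for the values at $\Gamma_L$. By (7),

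$$
\sum_ta_0b_0=\tfrac{19}3,\qquad \sum_ta_Lb_L=\tfrac73,\qquad \sum_ta_Lb_{L'}=\tfrac13\quad(L\ne L'). \tag{9}
$$

Define

$$
\Delta_L=\sum_t|a_L-a_0|\,b_L,\qquad \Delta_L'=\sum_ta_L\,|b_L-b_0|.
$$

For every $t$ and $L$,

$$
a_0b_0\ge\min(a_0,a_L)\min(b_0,b_L)\ge a_Lb_L-|a_L-a_0|\,b_L-a_L\,|b_L-b_0|.
$$

We also have

$$
\max_La_Lb_L\ge\sum_La_Lb_L-\sum_{\{L,L'\}}\min(a_Lb_L,a_{L'}b_{L'}),
$$

where the last sum runs over the 21 pairs of distinct lines. Each minimum is at most $\sqrt{a_Lb_La_{L'}b_{L'}}$, and hence at most $(a_Lb_{L'}+a_{L'}b_L)/2$. Apply the first inequality to a maximizing line, combine it with the second, and sum over $t$. By (9),

$$
\sum_L(\Delta_L+\Delta_L')\ge7\cdot\tfrac73-21\cdot\tfrac13-\tfrac{19}3=3. \tag{10}
$$

*Step 4: This dependence costs information.* Let $\mathcal A_L$ be the event that $W=1$ on $\Gamma_L$ and $W=3$ on $\Gamma\setminus\Gamma_L$. The quantity $\Delta_L$ depends only on the frame and on the colours outside $\Gamma$. Given these, $\mathcal A_L$ has probability $3^{-49}$.

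On $\mathcal A_L$, (7) shows that the vector $\chi$ of Step 3 equals $\partial(Z)-\mathbf 1_L$. This is the vector used in Step 1 for $(W,L)$. The laws of $T$, given that $\xi_{\Gamma_L}$ is all zeros or all ones, are therefore

$$
P_0=\tfrac37(a_Lb_L)_t,\qquad P_1=\tfrac37(a_0b_L)_t.
$$

Each of these two conditions has probability $2^{-10}$. Let $P$ be the law of $T$ for this $(W,L)$. Mutual information is the average relative entropy of the conditional laws with respect to $P$. Pinsker's inequality and the triangle inequality thus give, on $\mathcal A_L$,

$$
I_{W,L}(\Gamma_L)\ge2^{-11}\bigl(\|P_0-P\|_1^2+\|P_1-P\|_1^2\bigr)\ge2^{-12}\bigl(\tfrac37\Delta_L\bigr)^2.
$$

Together with (8), this yields

$$
\mathbb E\,\Delta_L^2=3^{49}\,\mathbb E\bigl[\Delta_L^2\mathbf 1_{\mathcal A_L}\bigr]=O(m^{-2}\ln\kappa).
$$

Using colour 2 in place of colour 1 gives the same bound for $\Delta_L'$. By (10), the squares of the fourteen quantities always sum to at least $9/14$. Hence $\ln\kappa=\Omega(m^2)$. ∎

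### A.8 Proof of Theorem 3

Every affine function of $\mathbf z$ is a loss up to an additive constant. Definition 1 therefore has the following consequence.

$(*)$ If $\lambda$ is affine and $\lambda(\mathbf z(G))\ge0$ for all $G\in\mathbb G_d$, then some affine $\ell$ is nonnegative on $\mathcal F$ and satisfies $\ell(\mathbf y_G)=\lambda(\mathbf z(G))$ for all $G$.

*Part 1.* Fix a triple $(i,j,C)$. Order the nodes with $C$ first, then $i$, then $j$, and then the rest. Take all forward edges except $i\to j$. In this DAG, $C$ separates $i$ and $j$, because it is the parent set of $j$ and $i$ is not a descendant of $j$. A conditioning set that omits some $v\in C$ opens $i\leftarrow v\to j$. A set that contains a later node $v$ opens $i\to v\leftarrow j$. All other pairs are adjacent, so $(i,j,C)$ is the only separation. A complete DAG has no separations. Thus the vectors $\mathbf z(G)$ affinely span $\mathbb R^N$.

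Apply $(*)$ to the $N$ coordinate functions. The resulting functions $\ell_1,\dots,\ell_N$ have linearly independent linear parts. Since $\mathbf A$ is rational, its kernel is spanned by integer vectors $\mathbf v$, and for these $\mathbf y_G+\mathbb Z\mathbf v\subseteq\mathcal F$. Nonnegativity forces each linear part to vanish on $\mathbf v$. All $N$ linear parts therefore lie in the row space of $\mathbf A$.

*Part 2.* Let $m=\lfloor(d-1)/3\rfloor$, and take $\chi$ from Lemma 5. For each $Y$, Lemma 4 and $(*)$ give an affine $\ell_Y\ge0$ on $\mathcal F$ with $\ell_Y(\mathbf y_{D_X})+1/3=M_\chi(X,Y)$.

Fixing the binary variables partitions $\mathcal F$ into at most $2^\nu$ nonempty polyhedra. On each of them, Farkas' lemma gives

$$
\ell_Y(\mathbf y)+\tfrac13=\mu_0+\sum_{t=1}^r\mu_t\,(\mathbf b-\mathbf A\mathbf y)_t,
$$

with nonnegative multipliers that depend only on $Y$ and the polyhedron. The rows of $M_\chi$ whose points $\mathbf y_{D_X}$ lie in one polyhedron thus form a matrix of nonnegative rank at most $r+1$. Hence $2^\nu(r+1)\ge2^{\Omega(m^2)}$, and the claim follows because $r\ge N\ge2$.

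*Part 3.* Let $\mathcal P$ be the convex hull of the vectors $\mathbf z(G)$, and let $\pi=(\ell_1,\dots,\ell_N)$. Let $Q$ be the intersection of $\{\mathbf A\mathbf y\le\mathbf b\}$ with the affine hull of the points $\mathbf y_G$. In $(*)$, the functions $\ell$ and $\lambda\circ\pi$ agree on this affine hull. Every inequality valid for $\mathcal P$ therefore holds on $\pi(Q\cap\mathcal F)$, and so $\mathcal P=\operatorname{conv}\pi(Q\cap\mathcal F)$.

We apply Cevallos et al. (2018, Theorem 4) to this description with $r$ inequalities and $\nu$ integer variables. For each $\delta\in(0,1]$, it gives a polyhedron $Q'$ with at most $r(1+\nu/\delta)^{O(\nu)}$ facets and an affine map $\pi'$ with two properties. First, $\mathcal P\subseteq\pi'(Q')$. Second, if a linear function has range $[u,v]$ on $\mathcal P$, then its values on $\pi'(Q')$ lie in $[u-\delta(v-u),\,v+\delta(v-u)]$.

The functions $\lambda$ of Lemma 4 take values between 0 and $O(m^5)$ on $\mathcal P$. For a suitable $\delta=\Theta(m^{-5})$, all functions $\lambda\circ\pi'+1/3$ are thus nonnegative on $Q'$. Apply Farkas' lemma on $Q'$ and evaluate at fixed preimages of the points $\mathbf z(D_X)$. Together with Lemma 5, this gives

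$$
1+r(1+\nu/\delta)^{O(\nu)}\ge2^{\Omega(m^2)}.
$$

Taking logarithms proves the claim if $\nu\le d^2$. Otherwise the claim is immediate.

*Part 4.* Let $m=\lfloor(d-1)/4\rfloor$, and use a node $o$ and nodes $p_s,q_s,p_s',q_s'$ for $s\in[m]$. For $X\subseteq[m]^2$, let $D_X'$ have all edges $o\to q_t$ and $o\to q_t'$, and the edges $p_s\to q_t$ and $p_s'\to q_t'$ for $(s,t)\in X$. For $e=(s,t)$ and $f=(u,v)$, put

$$
\eta_e=z_{p_sq_t}^\emptyset,\qquad \eta_f'=z_{p_u'q_v'}^\emptyset,\qquad \zeta_{ef}=z_{p_sp_u'}^{\{q_t,q_v'\}}.
$$

Define

$$
\Pi_1=\sum_{s,u}\bigl(z_{p_sp_u'}^\emptyset+z_{p_sq_u'}^\emptyset+z_{q_sp_u'}^\emptyset+1-z_{q_sq_u'}^\emptyset\bigr),\qquad
\Pi_2=\sum_e(\eta_e+\eta_e'-2\zeta_{ee}).
$$

We always have $\Pi_1\ge0$. If $\Pi_1=0$, Lemma 3(2) applied to $p_s,q_t,q_v',p_u'$ gives $\zeta_{ef}=\eta_e\eta_f'$, and hence $\Pi_2=\sum_e(\eta_e-\eta_e')^2\ge0$. If also $\Pi_2=0$, then for $Y\subseteq[m]^2$,

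$$
\lambda_0:=\sum_{e,f\in Y}\zeta_{ef}-2\sum_{e\in Y}\eta_e+1=\Bigl(\sum_{e\in Y}\eta_e-1\Bigr)^2\ge0.
$$

There are finitely many graphs. Choosing first $B_2$ and then $B_1$ large enough therefore makes $\lambda_0+B_2\Pi_2+B_1\Pi_1$ nonnegative at every graph. At $D_X'$ both penalties vanish, and the value is $(|X\cap Y|-1)^2$.

As in part 2, the matrix of these values has nonnegative rank at most $2^\nu(r+1)$. Kaibel and Weltge (2015) prove that at least $(3/2)^n$ rectangles are needed to cover the disjoint pairs of subsets of an $n$-element set, if no rectangle may contain a pair with exactly one common element. The supports of the rank-one terms form such a cover with $n=m^2$. This proves the claim. ∎
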